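\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,float,hyperref,mathpazo}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\relu{\mathrm{relu}}
\def\tr{\mathrm{tr}}
\def\G{\mathcal{G}}

\title{Verifying Neural Safety Certificates with Global SDP Bounds:\\ Quadratic Collapse and Cubic Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what global semidefinite programming (SDP) bounds can prove about a closed-loop system when its neural certificate may be chosen freely. The standard SDP relaxes each copy of the certificate network separately, and we show that this makes the network redundant: it can be replaced by one quadratic function per condition. Branching is not an efficient remedy. Some linear stochastic systems in dimension $d$ have small neural certificates, yet verification takes $2^{\Omega(d)}$ branches for every network. In contrast, for piecewise affine systems, an SDP built from products of three constraints verifies some ReLU certificate, without branching, whenever a strict continuous certificate exists. The size of that network is polynomial in the length of any extended resolution proof that some ReLU certificate is valid. Products of two constraints do not suffice.
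\end{abstract}

\section{Introduction}

A learned control policy is usually proved safe with the help of a second network $V$, such as a neural Lyapunov function~\cite{chang} or a reach-avoid supermartingale~\cite{zikelic}. The hard step is to check, over a large region, that $V$ does not increase along the closed-loop dynamics $F$. Existing methods use a grid~\cite{zikelic} or branch-and-bound (BaB) with linear bounds~\cite{yang},~\cite{crown}, and their cost grows quickly with the dimension.

Soletskyi and Dalrymple~\cite{source} suggested training the network together with a dual solution of the SDP relaxation of~\cite{raghunathan}, so that one global bound replaces the search. They obtained safe classifiers on Euclidean balls up to dimension 40, and found that the method degrades on boxes. They proposed three continuations: train Lyapunov functions and supermartingales in the same way, combine the SDP with BaB, and use the sum of squares (SOS) hierarchy. Training is free to choose the network, so a loose bound on a particular network says little about these proposals. What matters is whether \emph{any} network is both a valid certificate and verifiable at reasonable cost.

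For bounds on a single network, this question has been studied as certified universal approximation~\cite{baader}. The closest result to ours is by Mao, Zhang and Vechev~\cite{mao}, who add neurons to make a relaxation exact. Their relaxation uses convex hulls of entire layers, which need not have small descriptions. SDPs of fixed degree are known to be exact for special shallow networks~\cite{zhang},~\cite{azuma}, while general SOS approaches gain precision by raising the degree~\cite{brown},~\cite{korda}. A closed-loop certificate poses a further difficulty: the same network occurs with both signs in $V(F(x))-V(x)$.

We show that this difficulty defeats the first two proposals. With the standard SDP, a neural certificate can always be replaced by quadratic functions (Theorem~\ref{thm:collapse}). With BaB added, there are linear systems on which every network requires exponentially many branches (Theorem~\ref{thm:exp}). The third proposal succeeds at a fixed degree. Degree three is complete once the network may contain neurons that do not affect its output, and it then simulates extended resolution with polynomial overhead (Theorem~\ref{thm:cubic}). Degree two is incomplete, whatever the network (Theorem~\ref{thm:two}).

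The proofs borrow several tools. The collapse combines the chordal decomposition of semidefinite matrices~\cite{agler}, used in~\cite{xue} to speed up verification, with the interpolation method of proof complexity~\cite{krajicek},~\cite{pudlak}, applied to integer BaB in~\cite{glaser}. The exponential bound uses Erd\H{o}s's box counting argument~\cite{erdos}. The construction draws on extension variables~\cite{cook}, disjunctive cuts~\cite{balas}, sawtooth networks~\cite{telgarsky}, and the use of binary arithmetic inside algebraic proofs~\cite{alekseev}. The obstruction at degree two is Tsirelson's $\sqrt2$~\cite{tsirelson}.

\section{Preliminaries}

This section defines certificates and a class of verifiers containing the standard SDP. We then give an example on which the SDP fails and explain the failure.

\subsection{Setup}

The state space is a box $X\subset\mathbb{R}^d$. A ReLU network has activations $y_j=\relu(z_j)$, where $z_j$ is affine in the input $x$ and in $y_1,\dots,y_{j-1}$. Its output is affine in $x$ and $y$. Skip connections are thus allowed, and $|a|$, $\min(a,b)$ and $\max(a,b)$ cost one neuron each. The size of a rational network is its length in bits.

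A \emph{certificate} is a function $V$ satisfying a finite list of conditions of the form
\begin{equation}\label{eq:cond}
\psi(x)=g(x)+\sum_{k=1}^m c_kV(F_k(x))-\rho V(x)\leq 0\quad\text{for all }x\in R.
\end{equation}
Here $R\subseteq X$ is a polytope, $g$ is affine, $c_k>0$, $\rho\neq0$, and $m\geq 0$. The ReLU networks $F_k:X\to X$ give the possible next states under the policy. These data are rational. The certificate is \emph{strict} if every inequality is strict. Unions of polytopes are handled by repeating a condition.

Let $X_0$, $X_u$ and $X_t$ be the initial, unsafe and target sets. A \emph{barrier function} satisfies, for some $\rho>0$,
\begin{equation}
V\leq0\text{ on }X_0;\qquad V\geq1\text{ on }X_u;\qquad V(F(x))\leq\rho V(x)\text{ on }X.
\end{equation}
A \emph{reach-avoid supermartingale} (RASM) with failure bound $\gamma$ satisfies, for some $\kappa>0$,
\begin{equation}
V\geq0;\quad V\leq\gamma\text{ on }X_0;\quad V\geq1\text{ on }X_u;\quad \mathbb{E}_kV(F_k(x))\leq V(x)-\kappa\text{ outside }X_t.
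\end{equation}
It shows that the target is reached safely with probability at least $1-\gamma$~\cite{zikelic}.

\subsection{Modular SDP bounds}

Write $-\psi=f_0+\dots+f_m$, where $f_0=\rho V-g$ and $f_k=-c_kV\circ F_k$. We call the network computing $f_k$ a \emph{module} and denote its activations by $y^k$. Different modules share only the input $x$.

A \emph{modular verification} is a tree. Each node carries sets $A_0,\dots,A_m$, all equal to $R$ at the root. A \emph{constraint} of module $k$ is any polynomial $h_k(x,y^k)$ of degree at most two that is nonnegative at the true activations of every $x\in A_k$. The node \emph{proves} $\varphi\geq0$ if there are constraints with
\begin{equation}\label{eq:dual}
\varphi-h_0-\dots-h_m\geq0\quad\text{for all real values of }x,y^0,\dots,y^m.
\end{equation}
This is dual feasibility for an SDP whose slack matrix represents the left side. Every leaf must prove $-\psi\geq0$. An inner node performs one of three operations.
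\begin{enumerate}
\item \emph{Branch.} Write one $A_k$ as a union of two arbitrary sets, one for each child.
\item \emph{Split the input.} For a quadratic $q(x)$, intersect all sets with $\{q\leq0\}$ in one child and with $\{q\geq0\}$ in the other.
\item \emph{Cut.} Prove a quadratic inequality $\varphi(x,y^k)\geq0$ and restrict $A_k$ to it in the only child.
\end{enumerate}
The size of the verification is the number of nodes. A node that proves $-1\geq0$ also proves $-\psi\geq0$, since $f_k+M$ is a constraint for large $M$.

The dual solution trained in~\cite{source} is a verification of size one. The definition also covers interval and triangle cuts, bound tightening, and $\alpha,\beta$-CROWN with input or neuron splitting. It grants for free every true quadratic inequality within a module, however hard it is to prove. It excludes constraints that mix neurons of different modules.

\subsection{Gap example}\label{subsec:gap}

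Consider the system
\begin{equation}\label{eq:half}
F(x)=x/2;\quad X=[-3,3]^d;\quad X_0=[-1,1]^d;\quad X_u=\{x\in X:\|x\|_\infty\geq1.3\}.
\end{equation}
The network $V(x)=10\|x\|_\infty-11$ is a strict barrier function with $\rho=1/2$. Nevertheless, for $d\geq7$, a single modular SDP cannot verify the decrease condition of any barrier network for this system, regardless of its width, depth or weights. We prove this in Section~\ref{app:collapse}.

\subsection{Theoretical explanation}

A \emph{formula} is an expression built from polynomials in $x$ of degree at most two and the constants $\pm\infty$, using $\min$, $\max$, and ``if $q(x)\leq0$ then $W_1$ else $W_2$'' with $q$ quadratic. Its size is the number of occurrences of polynomials.

\begin{theorem}\label{thm:collapse}
Suppose that a condition~\eqref{eq:cond} with $\rho>0$ has a modular verification of size $T$. Then some formula $W$ of size at most $T$ satisfies
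\begin{equation}\label{eq:sandwich}
g(x)+\sum_kc_kV(F_k(x))\leq\rho W(x)\leq\rho V(x)\quad\text{on }R.
\end{equation}
If $T=1$, then $W$ is a quadratic. Moreover, let $V$ be a certificate whose conditions with $\rho>0$ have such formulas $W_i$, on regions $R_i$ covering $X$. Then $U(x)=\max\{W_i(x):x\in R_i\}$ satisfies all the conditions that $V$ does.
\end{theorem}

The size of $W$ does not depend on the network. Any expressive power beyond quadratics therefore comes from the verification tree.

\begin{corollary}\label{cor:lyap}
Let the origin be interior to $X$, and let $V(0)=0$ and $V(x)\geq c\|x\|_2^2$ on $X$ with $c>0$. If a single modular SDP verifies $V(F(x))\leq\rho V(x)$ on $X$, where $\rho>0$, then for every $\rho'>\rho$ there is a matrix $P\succ0$ with $F(x)^TPF(x)\leq\rho'x^TPx$ on $X$.
\end{corollary}

Thus a system whose neural Lyapunov function passes this test already has a quadratic one with essentially the same rate. The next theorem shows that the necessary amount of branching can be exponential, even with constant margins.

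\begin{theorem}\label{thm:exp}
For every $\delta\in(0,1/2)$ there is $c>0$ such that the following holds for infinitely many $d$. There is a system on $[-1,1]^d$ that applies one of $O(d)$ linear maps uniformly at random, with $X_0$, $X_u$, $X_t$ unions of $O(1)$ boxes, such that
\begin{enumerate}
\item a ReLU network with $O(d)$ neurons is a strict RASM with failure bound at most $\delta$;
\item for every network that is a RASM with failure bound $1-\delta$, modular verification of the decrease condition has total size at least $2^{cd}$.
\end{enumerate}
The implied constants depend only on $\delta$.
\end{theorem}

The proofs are in Appendix~\ref{app:modular}. The negative results of this section remain true for arbitrary continuous activations, outputs that are quadratic in the activations, and arbitrary compact regions, including balls.

\section{Methods}

We now couple the modules and let the certificate network help with its own verification.

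\subsection{Main task}\label{subsec:task}

A \emph{padding} of $V$ is obtained by adding neurons on which neither the output nor the original neurons depend. It computes the same function. We seek a padding for which one SDP per condition suffices.

Its size cannot always be polynomial in the size of the problem alone, unless $\mathrm{NP}=\mathrm{coNP}$, because a short padding with a short dual solution would witness a coNP-hard property. We therefore compare it with the length of a proof in \emph{extended resolution} (ER). This is resolution with the right to define a new variable as the conjunction of two literals. ER is polynomially equivalent to extended Frege~\cite{cook} and simulates the DRAT proofs produced by SAT solvers~\cite{kiesl}. No superpolynomial lower bound for it is known.

To state a condition in Boolean terms, rescale $X$ to $[0,1]^d$, write $R=\{x\in X:\ell_1,\dots,\ell_r\geq0\}$, and form the network $\chi=\min(\psi,\ell_1,\dots,\ell_r)$. The condition holds strictly exactly when $\chi<0$ on $X$. Evaluate $\chi$ on the all-ones input with biases removed and weights replaced by their absolute values, and let $K$ be the larger of the result and $1$. Then $\chi$ is $K$-Lipschitz in $l_\infty$. For a precision $b\geq1$, put $\eta=4K2^{-b}$. The \emph{$b$-bit encoding} of the condition is the CNF asserting
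\begin{equation}\label{eq:bits}
\chi(\hat x)+\eta\geq0\quad\text{for some }\hat x\in\{0,2^{-b},\dots,1-2^{-b}\}^d.
\end{equation}
It consists of the gate clauses of the schoolbook arithmetic circuit, specified in Section~\ref{app:er}, and one unit clause for the output. If the condition holds strictly, then by compactness the encoding is unsatisfiable for all large $b$.

\subsection{Coupled relaxations}

Treat $\psi$ as one network and put $\bar y_j=y_j-z_j$. Let $\G$ consist of the following nonnegative affine functions: the constant $1$, those defining $X$ and $R$, and
\begin{equation}
y_j,\qquad\bar y_j,\qquad y_j-l_j,\qquad u_j-y_j,
\end{equation}
where $[l_j,u_j]$ is the range of $y_j$ computed from $X$ by interval arithmetic. A \emph{degree-three proof} of $\varphi\geq0$ is a polynomial identity expressing $\varphi$ as a sum of terms
\begin{equation}\label{eq:terms}
\lambda\,e_1e_2e_3,\qquad\lambda\,e_1a^2,\qquad a\,y_j\bar y_j,
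\end{equation}
where $\lambda\geq0$, $e_i\in\G$, and $a$ is affine. Such a proof is sound because $y_j\bar y_j=0$ at the true activations. Searching for one is a single SDP of polynomial size, with one semidefinite block per element of $\G$.

A \emph{degree-two proof} uses only the terms $\lambda e_1e_2$, $\lambda a^2$ and $\pm\lambda y_j\bar y_j$. This includes the box-constrained SDPs of~\cite{source},~\cite{raghunathan}, as well as the products between different neurons used in~\cite{fazlyab},~\cite{brown}.

\subsection{Padding scheme}

Given an ER refutation of~\eqref{eq:bits}, we pad $V$ as follows.
\begin{enumerate}
\item Place a private copy of the network $\chi$ inside $V$. Products of pairs of constraints show that the copy agrees with the original.
\item Add neurons that read off the binary digits of $x$. A continuous network cannot do this everywhere, so we make $2db+1$ attempts with different thresholds. At every $x$, at least one succeeds.
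\item For each attempt, represent the variables of the refutation by neurons. The refutation becomes a sequence of affine inequalities $\varphi\geq0$.
\item For each inequality, add the neuron $\relu(-\varphi)$, which measures its violation. Also add steep ramps that approximate the indicators of the cases used to derive it.
\end{enumerate}
Multiplying an inequality by two ramps performs one case distinction at degree three. The outcome is again a linear bound on a violation, so the degree does not grow with the length of the proof.

\section{Results}

\begin{theorem}\label{thm:cubic}
Let $V$ be a rational ReLU network. Suppose that each of its conditions has, for some $b$, a $b$-bit encoding with an ER refutation. Let $S$ be the total size of $V$, the conditions, the encodings and the refutations. Then one can construct, in time polynomial in $S$, a padding of $V$ and a rational degree-three proof of each of its conditions.

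In particular, if a list of conditions has a strict continuous certificate, then it has a ReLU certificate all of whose conditions have degree-three proofs.
\end{theorem}

The polynomial bound includes the bit lengths of all weights and dual variables. The networks $F_k$ are left unchanged. The same construction resolves the systems that defeat modular verification.

\begin{theorem}\label{thm:sep}
The RASM of Theorem~\ref{thm:exp}, part 1, has a padding of size polynomial in $d$ for which all conditions have degree-three proofs of size polynomial in $d$.
\end{theorem}

The degree in Theorem~\ref{thm:cubic} cannot be lowered, even if networks of unlimited size are allowed.

\begin{theorem}\label{thm:two}
Let $X=[-2,2]^2$, $X_0=[-1,1]^2$ and $X_u=\{x\in X:x_1\geq1.3\}$, and let $F$ be the network
\begin{equation}
F(x)=\bigl(0.475\,(|x_1+x_2|+|x_1-x_2|),\ 0\bigr).
\end{equation}
This system has a strict barrier function. However, for no ReLU network $V$ and no $\rho>0$ do all three barrier conditions have degree-two proofs.
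\end{theorem}

These theorems are proved in Appendix~\ref{app:coupled}. Table~\ref{tab} compares the verifiers. We call a verifier complete if it accepts some network whenever a strict continuous certificate exists. For BaB, completeness follows by splitting the input finely enough.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|}
\hline
Verifier & Complete & Systems of Theorem~\ref{thm:exp}\\ \hline
Modular SDP & no & fails for large $d$\\
Modular SDP with BaB & yes & size $2^{\Omega(d)}$\\
Coupled SDP, degree two & no & not determined\\
Coupled SDP, degree three & yes & size $d^{O(1)}$\\ \hline
\end{tabular}
\caption{Power of each verifier over all certificate networks}\label{tab}
\end{table}

\section{Discussion}

Theorems~\ref{thm:collapse} and~\ref{thm:exp} hold for all weights, so a better optimizer cannot avoid them. Neither can a tighter relaxation of each network on its own, as long as the copies of $V$ are linked only through the first two moments of $x$. Within the degree-three relaxation, on the other hand, additional neurons can replace both branching and higher degree. A degree-three proof is a dual feasible point of an SDP, so it can be imposed as a training constraint in the formulation of~\cite{source}.

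Theorem~\ref{thm:cubic} shows that this training problem is feasible. It does not show that gradient methods or ADMM will find a feasible point. Our paddings are deep and have large weights, and the full SDP is expensive. The theorem also assumes piecewise affine dynamics, polytopic regions and finitely many noise outcomes. On the negative side, Theorem~\ref{thm:exp} relies on the many successors of a stochastic system. We do not know an analogous bound for deterministic linear systems with constant margins.

\section{Conclusion}

Whether a global SDP bound can make use of a neural certificate depends on how it links the copies of the network. Relaxing them separately reduces the certificate to quadratics, and branching out of this restriction can take exponential time. Products of three constraints, together with a suitable network, recover every strict certificate at a cost polynomial in the length of its extended resolution proof. It remains open whether training can discover such networks without being given a proof.

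\appendix
\section{Modular bound proofs}\label{app:modular}

\subsection{Quadratic collapse}\label{app:collapse}

\begin{lemma}\label{lem:interp}
Suppose a node proves $\sum_k\varphi_k(x,y^k)\geq0$, where each $\varphi_k$ is quadratic. Then there are quadratics $q_k(x)$ such that $\sum_kq_k\geq0$ everywhere and $q_k\leq\varphi_k$ at the true activations of every $x\in A_k$.
\end{lemma}
\begin{proof}
Put $Q_k=\varphi_k-h_k$ and $q_k(x)=\inf_yQ_k(x,y)$. By~\eqref{eq:dual}, $Q_k(x,y)\geq-\sum_{j\neq k}Q_j(x,0)$, so the infimum is finite. Write $Q_k=y^TBy+2v(x)^Ty+w(x)$ with $v$ affine and $w$ quadratic. Finiteness forces $B\succeq0$ and $v(x)\in\operatorname{range}B$. Hence $q_k=w-v^TB^+v$ is quadratic, where $B^+$ is the pseudoinverse. The variables $y^k$ are disjoint, so $\sum_kq_k=\inf\sum_kQ_k\geq0$. On $A_k$ we have $q_k\leq\varphi_k-h_k\leq\varphi_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
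If $m=0$, take $W=g/\rho$. Otherwise put $\beta=\sum_kc_kV\circ F_k$ and, at each node, $B=A_1\cap\dots\cap A_m$. Working up from the leaves, we construct a formula $Z$ with
\begin{equation}
Z\leq f_0\text{ on }A_0;\qquad Z\geq\beta\text{ on }B.
\end{equation}
At a leaf, apply Lemma~\ref{lem:interp} to $\sum_kf_k$ and take $Z=q_0$. On $B$ we have $\beta\leq-\sum_{k\geq1}q_k\leq q_0$.

At a branch on $A_0$, take the minimum of the children's formulas. At a branch on another $A_k$, take their maximum. At an input split, choose between them by the test $q\leq0$.

At a cut $\varphi(x,y^k)\geq0$, apply Lemma~\ref{lem:interp} with all other terms zero, and let $Z'$ be the child's formula. If $k\geq1$, then $q_0\leq0$ on $A_0$ and $-\varphi\leq q_0$ on $B$. We take $Z=Z'$ where $q_0\leq0$ and $Z=+\infty$ elsewhere. If $k=0$, then $q_0\leq\varphi$ on $A_0$ and $q_0\geq0$ on $B$. We take $Z=Z'$ where $q_0\geq0$ and $Z=-\infty$ elsewhere.

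Each node adds at most one polynomial. At the root, $W=(Z+g)/\rho$ is a formula of the same size and satisfies~\eqref{eq:sandwich}.

Finally, $U\leq V$ on $X$. Replacing $V$ by $U$ therefore preserves each condition with $\rho<0$. For a condition with $\rho>0$, on its region,
\[
g+\sum_kc_kU\circ F_k\leq g+\sum_kc_kV\circ F_k\leq\rho W_i\leq\rho U.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lyap}]
The quadratic $q=\rho W$ satisfies $c\|F(x)\|_2^2\leq V(F(x))\leq q(x)\leq\rho V(x)$ on $X$. It vanishes at the origin and is nonnegative nearby, so it is a positive semidefinite form. Also $q(F(x))\leq\rho V(F(x))\leq\rho q(x)$. Define $x^TPx=q(x)+c(\rho'-\rho)\|x\|_2^2$. Then $F(x)^TPF(x)\leq\rho'q(x)\leq\rho'x^TPx$.
\end{proof}

\begin{proof}[Proof of the claim in Section~\ref{subsec:gap}]
Otherwise some quadratic satisfies $V(x/2)\leq q(x)\leq\rho V(x)$ on $X$. Then $q\geq1$ at the $2d$ points on the coordinate axes at distance $2.6$ from the origin. Also $q\leq0$ on $(2.6/\sqrt d)\{\pm1\}^d$, which lies in $X_0$ for $d\geq7$. The uniform distributions on these two sets both have mean $0$ and second moment $2.6^2I/d$. So $q$ has the same average on both, a contradiction.
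\end{proof}

\subsection{Exponential bound}\label{app:exp}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{The system.} Choose $r$ so that $\theta=2^{-r}\leq\delta/7$, and let $\Gamma=\{\pm1\}^r$ under the entrywise product $\odot$. A state consists of blocks $x^0,\dots,x^n$, where $x^k=(a^k,b^k,c^k)\in([-1,1]^r)^3$. Thus $d=3r(n+1)$. For $w\in\Gamma$ write $w\cdot x^k=(w\odot a^k,b^k,c^k)$. Each step draws $k\in\{1,\dots,n\}$ and $w\in\Gamma$ uniformly and applies
\begin{equation}
F_{k,w}(x)=(w\cdot x^k,0,\dots,0).
\end{equation}
Let $C=\{(a,b,c)\in\Gamma^3:a\odot b\odot c=\mathbf{1}\}$, and for a block $v$ put $\omega(v)=\relu(\max_{\sigma\in C}\min_i\sigma_iv_i)$. Take
\begin{equation}
X_0=\{x^0=0\};\qquad X_u=\{\omega(x^0)\geq1/2\};\qquad X_t=[-1/4,1/4]^d.
\end{equation}
The unsafe set is a union of $|C|$ boxes. The decrease condition is imposed on the $2d$ boxes $\{\pm x_i\geq1/4\}$.

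\emph{Part 1.} Let $\mu(x)=\max_{k\geq1}\|x^k\|_\infty$ and
\begin{equation}\label{eq:rasm}
V(x)=3\omega(x^0)+\theta\|x^0\|_\infty+5\theta\mu(x)+\theta.
\end{equation}
If $\omega(v)>0$, the sign vector of $v$ lies in $C$. So at most one $w$ has $\omega(w\cdot x^k)>0$, and
\begin{equation}\label{eq:block}
\theta\sum_{w\in\Gamma}\bigl(3\omega(w\cdot x^k)+\theta\|w\cdot x^k\|_\infty\bigr)\leq4\theta\|x^k\|_\infty.
\end{equation}
Since $\mu(F_{k,w}(x))=0$, we get $\mathbb{E}V(F_{k,w}(x))\leq4\theta\mu(x)+\theta\leq V(x)-\theta\|x\|_\infty$. Moreover, $V\geq\theta$ on $X$, $V\leq6\theta$ on $X_0$, and $V\geq3/2$ on $X_u$. With $\gamma=7\theta$ and $\kappa=\theta/8$, every condition holds with margin at least $\theta/8$.

\emph{Part 2.} Let $V$ be any RASM with failure bound $\gamma$, and suppose its decrease condition is verified with $T$ leaves in total. Let $\Omega$ be the set of states with $x^0=0$ and all other coordinates $\pm1$. It lies in $X_0\setminus X_t$. We identify it with $(\Gamma^n)^3$ by collecting the $a$, $b$ and $c$ parts of the blocks.

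Each point of $\Omega$ follows a path from a root to a leaf along which it belongs to the sets of all modules. Hence, at some leaf, these sets have a common subset $A\subseteq\Omega$ of density at least $1/T$. Lemma~\ref{lem:interp} gives quadratics $u_{k,w}=-(n/\theta)q_{k,w}$ such that, on $A$,
\begin{equation}\label{eq:leaf}
u_{k,w}\geq V\circ F_{k,w}\geq\mathbf{1}[a^k\odot b^k\odot c^k=w];\qquad\frac{\theta}{n}\sum_{k,w}u_{k,w}\leq V\leq\gamma.
\end{equation}

Fix a multiple $t$ of $4^r$ so large that, with probability at least $1-\theta/6$, a sample of $t$ uniform elements of $\Gamma$ contains every element at least $(1-\theta)\theta t$ times. Draw $a_i,b_j,c_l\in\Gamma^n$ independently and uniformly for $i,j,l\leq t$, and consider the grid of $t^3$ states $(a_i,b_j,c_l)$. By Jensen's inequality,
\[
\mathbb{E}\prod_{i,j,l}\mathbf{1}_A(a_i,b_j,c_l)\geq\Bigl(\mathbb{E}\prod_{i,j}\mathbf{1}_A(a_i,b_j,c_1)\Bigr)^t.
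\]
Repeating this for $b$ and $a$ shows that the grid lies in $A$ with probability at least $T^{-t^3}$.

Call $k$ \emph{balanced} if each of the lists $(a_i^k)_i$, $(b_j^k)_j$, $(c_l^k)_l$ contains every element of $\Gamma$ at least $(1-\theta)\theta t$ times. The blocks are balanced independently, each with probability at least $1-\theta/2$. By Hoeffding's inequality, more than $\theta n$ are unbalanced with probability at most $e^{-\theta^2n/2}$. So if $T<\exp(\theta^2n/(2t^3))$, some grid lies in $A$ and has at least $(1-\theta)n$ balanced blocks. Fix this grid.

Fix a balanced $k$ and any $w$. Keep $(1-\theta)t$ indices in each list so that all elements of $\Gamma$ occur equally often. On the resulting subgrid, the event $a_i^k\odot b_j^k\odot c_l^k=w$ has probability $\theta$ given any two of the indices. Conditioning on it therefore preserves the distribution of every pair of indices. Each monomial of $u_{k,w}$ depends on at most two indices, so the mean of $u_{k,w}$ on the subgrid equals its conditional mean. By~\eqref{eq:leaf} this is at least $1$.

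Since $u_{k,w}\geq0$ on the rest of the grid, its mean on the whole grid is at least $(1-\theta)^3$. Averaging the last inequality of~\eqref{eq:leaf} over the grid gives $\gamma\geq(1-\theta)^4>1-\delta$. Thus $\gamma=1-\delta$ requires $T\geq\exp(\theta^2n/(2t^3))$.
\end{proof}

\section{Coupled bound proofs}\label{app:coupled}

\subsection{Derivations}

Fix a condition, and let $H$ be a network obtained by adding neurons to the network $\psi$. Define $\G$ for $H$ as before. Adding further neurons only enlarges $\G$. A \emph{derivation} is a sequence of \emph{lines} $\varphi\geq0$, each affine in $x$ and the activations of $H$, obtained by two rules.
\begin{itemize}
\item[(L)] $\varphi$ is a nonnegative combination of earlier lines and elements of $\G$.
\item[(S)] For some neuron $y$ and some $M\geq0$, both $\varphi+My$ and $\varphi+M\bar y$ are earlier lines.
\end{itemize}
Its size is the bit length of $H$, the lines and the multipliers.

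\begin{lemma}\label{lem:local}
Suppose $\varphi\geq0$ at every real point satisfying $\G$, some earlier lines, and the equations $y_j\bar y_j=0$ for $O(1)$ chosen neurons. Then $\varphi$ can be derived with $O(1)$ further lines, in time polynomial in the size of $H$, $\varphi$ and the lines used.
\end{lemma}
\begin{proof}
Select $e_j\in\{y_j,\bar y_j\}$ for each chosen neuron. The given linear inequalities together with $-e_j\geq0$ imply $\varphi\geq0$. By Farkas' lemma, $\varphi+M\sum_je_j$ follows by (L) for large $M$. This also holds when the linear system is infeasible: $\G$ bounds every variable, so we add a large multiple of the infeasibility certificate to a lower bound on $\varphi$. The multipliers are found by linear programming. One $M$ serves for all selections, since $e_j\in\G$. Now eliminate the neurons one at a time by (S).
\end{proof}

We call this a \emph{local step}. Below, the premises and conclusions of local steps are given explicitly, so their sizes do not compound.

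\begin{lemma}\label{lem:discharge}
Suppose $\nu\geq0$ has been derived, and $-1\geq0$ can be derived from the additional hypothesis $-\nu\geq0$. Then $M\nu-1\geq0$ can be derived without it, for some integer $M\geq0$ and with polynomial overhead.
\end{lemma}
\begin{proof}
Replace each line $\varphi$ by $\varphi+M_\varphi\nu$. Take $M_\varphi=0$ for lines preceding the hypothesis, and $M_\varphi=1$ for the hypothesis, which becomes $0\geq0$. For rule (L) with multipliers $\lambda_i$, take $M_\varphi=\lceil\sum_i\lambda_iM_{\varphi_i}\rceil$. For rule (S), take the larger value of the two premises. Adding multiples of $\nu\geq0$ makes each inference valid. The largest $M_\varphi$ grows by a factor of at most $1+\sum_i\lambda_i$ per line, so its bit length is polynomial.
\end{proof}

\subsection{From derivations to degree three}

\begin{lemma}\label{lem:compile}
Given a derivation of $-\psi-\eta_0\geq0$ with rational $\eta_0>0$, one can construct in polynomial time a padding of $V$ and a degree-three proof of $-\psi\geq0$.
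\end{lemma}
\begin{proof}
Add a private copy of all of $H$ to $V$, reading the input of $V$. The condition contains the term $\rho V(x)$, so its network now contains $H$ evaluated at $x$. We read the derivation in these neurons and write $\psi'$ for their copy of $\psi$. Padding neurons in the terms $V(F_k(x))$ are not used. Write $A\preceq B$ if $B-A\geq0$ has a degree-three proof.

\emph{New neurons.} Let $\varepsilon>0$ be chosen later. For each line $\varphi$ add $v_\varphi=\relu(-\varphi)$, so that $v_\varphi$ and $\bar v_\varphi=v_\varphi+\varphi$ lie in $\G$. For every neuron $y$ of $H$ and every $y=v_\varphi$, add $\relu(1-y/\varepsilon)$, and call $s=1-\relu(1-y/\varepsilon)$ the \emph{ramp} of $y$.

The functions $1-s$ and $y/\varepsilon-s$ lie in $\G$, and their product is the complementarity term of the new neuron. Its interval upper bound is at most $1$, so $s$ is a nonnegative combination of elements of $\G$. Consequently,
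\begin{equation}\label{eq:ramp}
(1-s)y\preceq\varepsilon s(1-s)\preceq\varepsilon;\qquad s\bar y\preceq y\bar y/\varepsilon\preceq0,
\end{equation}
where we used $1-s(1-s)=(1-s)+s^2$. If $s$ is the ramp of $v_\varphi$, this gives
\begin{equation}\label{eq:defect}
v_\varphi=(1-s)v_\varphi+s\bar v_\varphi-s\varphi\preceq\varepsilon-s\varphi.
\end{equation}
Let $s,t$ be ramps and let $w$ be $s$, $st$ or $s(1-t)$. Both $w$ and $1-w$ are sums of products of at most two of $s,1-s,t,1-t$. Hence every line $\varphi'$ satisfies
\begin{equation}\label{eq:mult}
-w\varphi'=wv_{\varphi'}-w\bar v_{\varphi'}\preceq wv_{\varphi'}\preceq v_{\varphi'}.
\end{equation}

\emph{The two rules.} Let $s$ be the ramp of $v_\varphi$. If $\varphi$ follows by (L) from lines $\varphi_i$ with multipliers $\lambda_i$, then~\eqref{eq:defect}, \eqref{eq:mult}, and $0\preceq se$ for $e\in\G$ give
\begin{equation}\label{eq:L}
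v_\varphi\preceq\varepsilon+\sum_i\lambda_iv_{\varphi_i}.
\end{equation}
If $\varphi$ follows by (S) from $\varphi_1=\varphi+My$ and $\varphi_2=\varphi+M\bar y$, let $t$ be the ramp of $y$. Then
\[
-s\varphi=-s(1-t)\varphi_1-st\varphi_2+Ms(1-t)y+Mst\bar y.
\]
By~\eqref{eq:ramp}, $s(1-t)y\preceq(1-t)y\preceq\varepsilon$ and $st\bar y\preceq t\bar y\preceq0$. Therefore
\begin{equation}\label{eq:S}
v_\varphi\preceq(M+1)\varepsilon+v_{\varphi_1}+v_{\varphi_2}.
\end{equation}
Chaining~\eqref{eq:L} and~\eqref{eq:S}, the last line satisfies $v_\varphi\preceq C\varepsilon$, where $C$ has polynomial bit length and does not depend on $\varepsilon$. Since $-\varphi\preceq v_\varphi$, we obtain $\psi'\preceq-\eta_0+C\varepsilon$.

\emph{The private copy.} Let $y=\relu(z)$ be a neuron of the original network $\psi$ and $y'=\relu(z')$ its copy. The identity
\[
(z-z')^2-(y-y')^2=(\bar y-\bar y')^2+2y\bar y'+2y'\bar y-2y\bar y-2y'\bar y'
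\]
shows that $(y-y')^2\preceq(z-z')^2$. The inputs are shared, so $z-z'=\sum_{i=1}^Nw_i(y_i-y_i')$ involves only earlier pairs. The Cauchy--Schwarz inequality is a sum of squares, so $(z-z')^2\preceq N\sum_iw_i^2(y_i-y_i')^2$. By induction, $(y-y')^2\preceq0$ for every pair, and likewise $(\psi-\psi')^2\preceq0$. Thus
\[
\psi-\psi'\preceq\varepsilon+(\psi-\psi')^2/(4\varepsilon)\preceq\varepsilon.
\]
Taking $\varepsilon=\eta_0/(C+1)$ yields $\psi\preceq0$.

The final identity is a nonnegative combination of polynomially many identities displayed above. Its multipliers are obtained by back substitution in a triangular linear system of polynomial size, so they have polynomial bit length.
\end{proof}

\subsection{From extended resolution to derivations}\label{app:er}

We first specify the circuit behind~\eqref{eq:bits}. Clearing denominators makes the inputs and activations nonnegative integers of polynomial length. For each neuron, the circuit sums the positive and the negative terms of the pre-activation separately, using shifts and ripple-carry adders that keep their final carry. It subtracts the two sums with a ripple-borrow subtractor, obtaining digits $s_0,\dots,s_{B-1}$ and a final borrow $\sigma$. The digits of the activation are $s_i\wedge\neg\sigma$. The quantity $\chi+\eta$ is computed like a pre-activation, and the unit clause says that its final borrow is $0$.

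\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Fix a condition. By Lemma~\ref{lem:compile}, it suffices to derive $-\psi-\eta/4\geq0$. We add neurons to $H$ whenever an expression requires them. Put $\nu_0=\relu(-\psi-\eta/4)$, and assume the hypothesis $-\nu_0\geq0$ until Step 5. It gives $\psi\geq-\eta/4$, and local steps along the minima give
\begin{equation}\label{eq:hyp}
\chi\geq-\eta/4.
\end{equation}
Call an affine expression $a$ \emph{Boolean} once the lines $0\leq a\leq1$ and $\min(a,1-a)\leq0$ have been derived. We represent AND, OR and NOT by $\min$, $\max$ and $1-a$. Local steps show that a gate with Boolean inputs is Boolean.

\emph{Step 1: thresholds.} For each coordinate $\xi$ of $x$, define
\[
\zeta_1=\xi-1/2,\qquad\zeta_{j+1}=|\zeta_j|-2^{-j-1}\quad(1\leq j\leq b).
\]
Local steps give $|\zeta_j|\leq2^{-j}$. Let $\mathcal{Z}$ be the list of all $db$ expressions $\zeta_j$ with $j\leq b$. Put $J=2db+1$ and $\Delta=2^{-b}/(2bJ)$, and define
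\[
p_k(\zeta)=\min(1,\relu(\zeta/\Delta-k))\quad(0\leq k\leq J+1);\qquad\nu_k=\sum_{\zeta\in\mathcal{Z}}\min(p_k(\zeta),1-p_k(\zeta))\quad(1\leq k\leq J).
\]
Local steps give $0\leq p_k(\zeta)\leq1$ and show that each summand of $\nu_k$ is nonnegative. In Steps 2--4 we fix $k\in\{1,\dots,J\}$ and assume $-\nu_k\geq0$, which makes every $p_k(\zeta)$ Boolean.

\emph{Step 2: digits.} Fix a coordinate $\xi$. Set $\beta_0=1$, and let $\beta_j$ be the Boolean expression for ``$\beta_{j-1}=p_k(\zeta_j)$''. Write $\tau_j=2\beta_j-1$ and $\xi_j=\xi-\sum_{i=1}^j\beta_i2^{-i}-2^{-j-1}$. We claim
\begin{equation}\label{eq:digits}
|\xi_j-\tau_j\zeta_{j+1}|\leq2jJ\Delta.
\end{equation}
Because $\beta_j$ is Boolean and $|\zeta_{j+1}|\leq1/2$, this is equivalent to the four affine inequalities
\[
|\xi_j-\zeta_{j+1}|\leq2jJ\Delta+2(1-\beta_j);\qquad|\xi_j+\zeta_{j+1}|\leq2jJ\Delta+2\beta_j.
\]
The claim holds for $j=0$, since $\xi_0=\zeta_1$. If $p_k(\zeta_j)=1$, then $\zeta_j>0$ and $\tau_j=\tau_{j-1}$. If $p_k(\zeta_j)=0$, then $\zeta_j\leq J\Delta$ and $\tau_j=-\tau_{j-1}$. In both cases $\tau_{j-1}\zeta_j$ is within $2J\Delta$ of $\tau_j|\zeta_j|=\tau_j(\zeta_{j+1}+2^{-j-1})$. Since $\xi_j=\xi_{j-1}-\tau_j2^{-j-1}$, the claim for $j-1$ implies the claim for $j$. This implication involves $O(1)$ neurons, so it is derived by local steps.

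For $\hat\xi=\sum_{i=1}^b\beta_i2^{-i}$, further local steps give
\begin{equation}\label{eq:round}
|\xi-\hat\xi|\leq2^{-b-1}+2^{-b-1}+2bJ\Delta=2^{1-b}.
\end{equation}

\emph{Step 3: arithmetic.} Feed these digits into the circuit. For a neuron $y=\relu(z)$ of $\chi$, let $\hat y$ be the value encoded by its output digits, which is affine in those digits. Let $\hat z$ be $z$ with every variable replaced by its encoded value.

Local steps give the identity of each full adder, $a+a'+\mathrm{carry}_{\rm in}=\mathrm{sum}+2\,\mathrm{carry}_{\rm out}$, and the corresponding identity of each full subtractor. Adding them with powers of two as weights gives
\begin{equation}\label{eq:sub}
\Lambda\hat z=\sum_{i<B}2^is_i-2^B\sigma,
\end{equation}
where $\Lambda$ is the factor that cleared the denominators of this neuron. The output digits $o_i=\min(s_i,1-\sigma)$ satisfy the lines $0\leq o_i\leq1-\sigma$ and $s_i-\sigma\leq o_i\leq s_i$, and $\Lambda\hat y=\sum_i2^io_i$.

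These lines imply $\hat y=\hat z\geq0$ if $\sigma=0$, and $\hat y=0>\hat z$ if $\sigma=1$. Thus, for a constant $E$, the lines $|z-\hat z|\leq E$ yield $|y-\hat y|\leq E$ by local steps on the neurons $y$ and $\min(\sigma,1-\sigma)$. Propagating~\eqref{eq:round} through the network gives $|\chi-\hat\chi|\leq K2^{1-b}=\eta/2$. By~\eqref{eq:hyp}, $\hat\chi+\eta\geq\eta/4$. A local step using~\eqref{eq:sub} for the output now shows that the last borrow is $0$.

\emph{Step 4: the refutation.} Represent each extension variable by its defining gate, and each clause by the line saying that the sum of its literals is at least $1$. Gate clauses and extension clauses follow by local steps, and the unit clause was derived in Step 3. Suppose a clause is obtained by resolving on $a$, and let $\Sigma$ be the sum of its literals. Rule (L) gives $\Sigma+a\geq1$ and $\Sigma+(1-a)\geq1$. Since $a$ is Boolean, a local step gives $\Sigma\geq1$. The empty clause gives $-1\geq0$.

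\emph{Step 5: removing the hypotheses.} Carry out Steps 2--4 separately for each $k$ and apply Lemma~\ref{lem:discharge}. We obtain $M\nu_k\geq1$ for $k=1,\dots,J$, with a common $M$ of polynomial bit length.

Fix $k$, let $\nu^{(i)}$ be the $i$th partial sum of $\nu_k$, and let $\zeta$ be the $i$th member of $\mathcal{Z}$. We always have $p_{k-1}(\zeta)-p_{k+1}(\zeta)\geq0$. If the $i$th summand is nonzero, then $k<\zeta/\Delta<k+1$ and this difference equals $1$. Using $\nu^{(i-1)}\geq0$, a local step therefore gives
\[
\min(1,M\nu^{(i)})\leq\min(1,M\nu^{(i-1)})+p_{k-1}(\zeta)-p_{k+1}(\zeta).
\]
Here $\nu^{(0)}=0$, and a local step gives $\min(1,M\nu_k)\geq1$. Summing over $i$ and then over $k$, we derive
\[
J\leq\sum_{\zeta\in\mathcal{Z}}\bigl(p_0(\zeta)+p_1(\zeta)-p_J(\zeta)-p_{J+1}(\zeta)\bigr)\leq2db,
\]
which is $-1\geq0$. Applying Lemma~\ref{lem:discharge} once more gives $M'\nu_0\geq1$ without any hypothesis. A local step on $\nu_0$ gives $-\psi-\eta/4\geq0$.

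We used polynomially many local steps and two nested applications of Lemma~\ref{lem:discharge}, so the derivation is constructed in polynomial time. The paddings for different conditions are all built from the unpadded $V$ and are placed side by side. This proves the first statement.

For the second, approximate a strict continuous certificate uniformly on $X$ by a rational ReLU network. By compactness, a close enough approximation is still strict. Its encodings are unsatisfiable for large $b$, and every unsatisfiable CNF has a resolution refutation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
In~\eqref{eq:rasm}, compute $\mu$ by a chain of maxima. For fixed $\delta$, inequality~\eqref{eq:block} involves $O(1)$ neurons, so it is a local step. The same holds for the bounds used on $\omega$ and on the norm of a single block. Local steps along the chains give $\|x^k\|_\infty\leq\mu(x)\leq1$ for $k\geq1$, and $\mu(F_{k,w}(x))\leq0$. The rest of part 1 in Section~\ref{app:exp} consists of nonnegative combinations. Each condition thus has a derivation of $-\psi-\theta/8\geq0$ of size polynomial in $d$, and Lemma~\ref{lem:compile} applies.
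\end{proof}

\subsection{Degree-two bound}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
On real inputs $F(x)=(0.95\|x\|_\infty,0)$, so $10\|x\|_\infty-11$ is a strict barrier function with $\rho=0.95$.

Any ReLU network can also be evaluated on symmetric $2\times2$ matrices: constants become multiples of $I$, and $\relu$ acts on eigenvalues. Take the input $P=(P_1,P_2)$ with
\[
P_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix};\qquad P_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
For $R=X_0$ or $R=X$, every element of $\G$ evaluates to a positive semidefinite matrix. For the input constraints, this holds because each $P_i$ has eigenvalues $\pm1$. For $y_j$ and $\bar y_j$ it holds by definition. For the interval bounds it follows by induction, since interval arithmetic is valid in the semidefinite order. Moreover, the matrices of $y_j$ and $\bar y_j$ have product zero.

Since $\tr(AB)=\tr(BA)$, the rule $\mathcal{L}(ab)=\frac12\tr(a(P)b(P))$ for affine $a,b$ defines a linear functional on polynomials of degree at most two. It is nonnegative on $e_1e_2$ and $a^2$, and it vanishes on $y_j\bar y_j$. Degree-two proofs of the initial and decrease conditions would therefore give
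\[
\tr V(F(P))\leq\rho\,\tr V(P)\leq0.
\]
But $(P_1\pm P_2)^2=2I$, so $|P_1\pm P_2|=\sqrt2I$ and $F(P)=(0.95\sqrt2I,0)$. Hence $V(F(P))=V(0.95\sqrt2,0)\,I$. Since $0.95\sqrt2>1.3$, this point is unsafe and $V\geq1$ there, a contradiction.
\end{proof}

\end{document}
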